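# The Price of the Kernel Inclusion in Data-Enhanced Robust Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lifted test of Holicki and Scherer certifies robust stability from a linear fractional representation (LFR) and input-output data, provided that the LFR satisfies a kernel inclusion. We determine the cost of enforcing this inclusion by passing to another LFR. Suppose that, at every frequency $\omega$ of a band, data-compatible plants can have more poles arbitrarily close to $e^{-\varepsilon+i\omega}$ than there are outputs. Then the linear matrix inequality (LMI) of a successful test has dimension at least a constant times $1/\varepsilon$, whatever the LFR, the horizon and the multipliers. This occurs for a fifth-order plant for which dimension ten suffices with state measurements, although these measurements rule out no additional plant. Conversely, every compact family of single-output plants of order $n$ has an LFR which passes the test whenever noise-free data from rest confine the spectral radius to $e^{-\varepsilon}$, where $\varepsilon\le1$. Here arbitrary valid multipliers are permitted. For a fixed number of inputs the dimension is $O(n/\varepsilon)$, which is optimal in the worst case for $n\ge5$.

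## 1. INTRODUCTION

Multipliers allow physical knowledge and measurements to enter a single robustness certificate. Berberich et al. (2022) develop this idea mainly for state measurements. Holicki and Scherer (2022) extend it to input-output data and general LFRs by lifting. Their test requires a kernel inclusion, which says that the outputs reveal how the uncertain signal has moved the state. They point out that this property depends on the chosen LFR and can often be achieved by adapting it. Two questions arise:

- Can the inclusion *always* be enforced in such a way that the test succeeds when the data imply stability?
- How *large* does the resulting LMI have to be?

For single-output plants, compact parameter sets, noise-free data from rest and unrestricted valid multipliers, we answer the first question affirmatively. With a fixed number of inputs, order $n\ge5$ and decay rate $\varepsilon\le1$, the worst-case dimension is $\Theta(n/\varepsilon)$. In particular, no function of the plant's dimensions bounds it.

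The lower bound holds for any number $p$ of outputs. Suppose that $k>p$ poles with decay rate $\varepsilon$ can cluster anywhere in a fraction $\beta$ of all frequencies. Then the model order $n_x$ and the lifting horizon $\sigma$ obey
$$\frac{n_x}{\beta}+p\sigma\ \ge\ \frac{c(k,p)}{\varepsilon}$$
with an explicit constant $c(k,p)>0$. In fact, only the states reachable from the uncertain signal need to be counted. In that form, the constant is asymptotically optimal for $p=1$ and $k\to\infty$.

Other approaches to input-output data use past inputs and outputs as a state (De Persis and Tesi, 2020; Berberich et al., 2022), or a quadratic form in consecutive outputs as a common Lyapunov function (van Waarde et al., 2022). Our argument also bounds the window length of such a form. We are not aware of earlier lower bounds of this kind for any of these tests.

It is known that realizations with the same frozen transfer matrices can behave differently under parameter variations (Alkhoury et al., 2017). It is also known that switched systems may need arbitrarily complicated Lyapunov functions (Ahmadi and Jungers, 2016). In our example, however, the Euclidean norm is a Lyapunov function for all compatible plants. The entire cost comes from the kernel inclusion.

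*Outline.* Section 2 recalls the test and derives a rank constraint from the kernel inclusion. Section 3 proves the lower bound and Section 4 the converse. Section 5 gives an example on which they match, and Section 6 concludes.

*Notation.* Norms are Euclidean or spectral, and $|x|_X^2:=x^\top Xx$. A contraction is a matrix of norm at most one. We write $\zeta$ for the complex variable, $\mathrm{col}$ for vertical stacking and $\bullet$ for a factor determined by symmetry.

## 2. MODELS AND CERTIFICATES

### *2.1 Plants and Their Models*

A *plant* is a family of real discrete-time state-space systems of order $n$, with $m$ inputs and $p$ outputs. Its matrices depend continuously on a parameter $\delta$ in a compact set $\mathcal S$. We denote the transfer matrix by $G_\delta$ and the characteristic polynomial by $q_\delta$.

The *data* $\mathcal D$ are a finite noise-free trajectory $(r_*,y_*)$ that starts from rest. The parameters reproducing it form the *compatible set* $\mathcal S_{\mathcal D}$.

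**Definition 1.** A *model* of the plant is a real LFR
$$\begin{pmatrix}x(t+1)\\ z(t)\\ y(t)\end{pmatrix}=\begin{pmatrix}A&B_w&B_r\\ C_z&D_{zw}&D_{zr}\\ C_y&D_{yw}&D_{yr}\end{pmatrix}\begin{pmatrix}x(t)\\ w(t)\\ r(t)\end{pmatrix},\qquad w(t)=\Delta z(t),\tag{1}$$
with $x(t)\in\mathbb R^{n_x}$, together with a set $\mathbf\Delta\subset\mathbb R^{n_w\times n_z}$. We require that each $G_\delta$ is the transfer matrix of (1) for some $\Delta\in\mathbf\Delta$ with $\det(I-D_{zw}\Delta)\ne0$.

Thus a model may have hidden modes, may reparametrize the uncertainty arbitrarily and may contain additional systems. We call $\Delta\in\mathbf\Delta$ compatible if (1) is well-posed and reproduces the data from $x(0)=0$. The closed-loop state matrix is
$$A_\Delta:=A+B_w\Delta(I-D_{zw}\Delta)^{-1}C_z.$$

### *2.2 The Lifted Test*

For a horizon $h$, an output $o\in\{z,y\}$ and an input $j\in\{w,r\}$, let
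$$\hat B_{hw}:=\begin{pmatrix}A^{h-1}B_w&\cdots&B_w\end{pmatrix},\qquad \hat C_{ho}:=\mathrm{col}(C_o,\dots,C_oA^{h-1}).$$
Let $\hat D_{hoj}$ be the lower triangular block Toeplitz matrix with first block column $\mathrm{col}(D_{oj},C_oB_j,\dots,C_oA^{h-2}B_j)$. Further, set $\hat\Delta_h:=I_h\otimes\Delta$ and $\check\Delta_h:=\hat\Delta_h(I-\hat D_{hzw}\hat\Delta_h)^{-1}$.

The following is Assumption 4 of Holicki and Scherer (2022).

**Assumption 2.** The horizons $1\le\sigma\le h$ satisfy $\ker\hat D_{hyw}\subset\ker\begin{pmatrix}\hat B_{\sigma w}&0\end{pmatrix}$.

Put $M:=(\hat B_{\sigma w}\ \ 0)\hat D_{hyw}^+$ and $J:=(I_{\sigma n_z}\ \ 0)$. A symmetric prior multiplier $\hat P$ and a symmetric data multiplier $P_{\mathcal D}$ are *valid* if
$$(\bullet)^\top\hat P\begin{pmatrix}-\hat\Delta_\sigma^\top\\ I\end{pmatrix}\preceq0,\qquad(\bullet)^\top P_{\mathcal D}\begin{pmatrix}\check\Delta_h^\top\hat D_{hyw}^\top\\ I\end{pmatrix}\preceq0\tag{2}$$
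hold for all $\Delta\in\mathbf\Delta$ and for all compatible $\Delta$, respectively.

**Definition 3.** A model *passes the test* with horizon $\sigma$ if Assumption 2 holds and there are $X\succ0$ and valid multipliers such that
$$|\xi|_X^2-\big|(A^\sigma)^\top\xi+\hat C_{\sigma z}^\top u\big|_X^2+(\bullet)^\top\hat P\begin{pmatrix}u\\ -\hat B_{\sigma w}^\top\xi-\hat D_{\sigma zw}^\top u\end{pmatrix}+(\bullet)^\top P_{\mathcal D}\begin{pmatrix}J^\top u\\ M^\top\xi\end{pmatrix}>0\tag{3}$$
for all $(\xi,u)\neq0$. This is an LMI of *dimension* $n_x+\sigma n_z$.

Inequality (3) is the LMI in Theorem 5 of Holicki and Scherer (2022). Since we admit all valid multipliers, the structured, Toeplitz and multi-trajectory refinements in their Remarks 6–8 are included.

Our positive results only need the data multiplier of their Remark 8. If $h=1$, $D_{zw}=0$ and the data determine the states $x_t$, it can be taken as
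$$P_{\mathcal D}=\sum_t\kappa_t\begin{pmatrix}-C_zx_t-D_{zr}r_*(t)\\ y_*(t)-C_yx_t-D_{yr}r_*(t)\end{pmatrix}(\bullet)^\top,\qquad\kappa_t\in\mathbb R.\tag{4}$$

As shown in the proof of their Theorem 5, the choice $u=\check\Delta_\sigma^\top\hat B_{\sigma w}^\top\xi$ makes both multiplier terms in (3) nonpositive. Passing the test therefore implies
$$A_\Delta^\sigma X(A_\Delta^\sigma)^\top\prec X\quad\text{for all compatible }\Delta.\tag{5}$$

### *2.3 On Assumption 2*

The inclusion is a form of left invertibility with delay (Sain and Massey, 1969). We need only the following consequence.

**Lemma 4.** Assumption 2 implies $\operatorname{rank}B_w\le p$.

**Proof.** Otherwise there is a real matrix $E$ with $p+1$ columns such that $B_wE$ is injective. The $p\times(p+1)$ matrix $(C_y(\zeta I-A)^{-1}B_w+D_{yw})E$ annihilates some nonzero real rational vector. After multiplication by a power of $\zeta$, this vector has an expansion $\sum_{t\ge0}u_t\zeta^{-t}$ with $u_0\neq0$.

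Set $w(t):=0$ for $t<\sigma-1$ and $w(t):=Eu_{t-\sigma+1}$ otherwise. This signal produces the zero output, so its first $h$ samples lie in $\ker\hat D_{hyw}$. But $(\hat B_{\sigma w}\ \ 0)$ maps them to $B_wEu_0\ne0$, a contradiction. ∎

## 3. A LOWER BOUND

### *3.1 Clusters of Poles*

**Definition 5.** Let $\varepsilon>0$, and let $\Omega\subset(-\pi,\pi]$ have measure $2\pi\beta>0$. The compatible plants have *$(k,\varepsilon)$-clusters on $\Omega$* if, for each $\omega\in\Omega$ and each neighborhood of $e^{-\varepsilon+i\omega}$, some $G_\delta$ with $\delta\in\mathcal S_{\mathcal D}$ has $k$ distinct poles in that neighborhood.

A typical case is that of $k$ equally damped resonances whose frequencies remain independently uncertain within a common band. Our bounds involve the constant
$$c(k,p):=\sup_{0<a<b}\ \frac1{b-a}\left[k\log\frac{1+2b-a}{1+a}-p\log\frac{2b}{a}\right].\tag{6}$$
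It is nonincreasing in $p$ and has the following properties.

- If $k>p$, then $c(k,p)>0$. To see this, take $a=1$ and $b$ large.
- If $k\ge2p$, then $c(k,p)\ge k/9$. Indeed, $a=1$ and $b=4$ give $(2k-3p)(\log2)/3$.
- For fixed $p$, we have $c(k,p)/k\to2$ as $k\to\infty$. The inequality $\log(1+s)\le s$ gives $c(k,p)\le2k$, and $b=2a$ with small $a$ gives the converse.

### *3.2 A Basic Estimate*

By Lemma 4, the eigenvectors of all $A_\Delta$ lie in one rational family of subspaces of dimension at most $p$. A common Lyapunov function forces these subspaces to turn quickly with the frequency, and this requires a high degree. The idea is related to the curvature inequality of Misra (1984) and to the degree arguments surveyed by Wegert and Trefethen (1994). We make it quantitative by counting zeros.

We use two facts from potential theory (Ransford, 1995). For $|\zeta_0|<R$, let $\mathcal E[f]$ be the Poisson integral of $f$ over $|\zeta|=R$, evaluated at $\zeta_0$, minus $f(\zeta_0)$.

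First, for a polynomial $F$ with $F(\zeta_0)\ne0$, the Poisson–Jensen formula reads
$$\mathcal E[\log|F|]=\sum_\lambda g(\zeta_0,\lambda),\qquad g(\zeta_0,\lambda):=\log\frac{|R^2-\zeta_0\bar\lambda|}{R|\zeta_0-\lambda|}>0.$$
The sum runs over the zeros of $F$ in $|\lambda|<R$, with multiplicity.

Second, $\log\|v\|$ is subharmonic for every nonzero polynomial vector $v$. Hence $\mathcal E[\log\|v\|]\ge0$, and the circular means of $\log\|v\|$ are nondecreasing in the radius.

**Lemma 6.** Let $A\in\mathbb C^{d\times d}$, let $B\in\mathbb C^{d\times p}$ have full column rank, and put $V(\zeta):=(\zeta I-A)^{-1}B$. Fix $\sigma\ge1$, $\varepsilon>0$ and a set $\Omega\subset(-\pi,\pi]$ of measure $2\pi\beta>0$.

Suppose that, for all but finitely many $\omega\in\Omega$, every neighborhood of $e^{-\varepsilon+i\omega}$ contains distinct points $\lambda_1,\dots,\lambda_k$ outside the spectrum of $A$ with the following property: there are a contraction $T$ and nonzero vectors $x_j\in\operatorname{im}V(\lambda_j)$ such that $Tx_j=\lambda_j^\sigma x_j$ for all $j$. Then
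$$\frac d\beta+p\sigma\ \ge\ \frac{c(k,p)}{\varepsilon}.\tag{7}$$

**Proof.** Let $\chi(\zeta):=\det(\zeta I-A)$, and let $v(\zeta)$ be the vector of all $p\times p$ minors of $V(\zeta)$, multiplied by $\chi(\zeta)$. By Jacobi's formula for the minors of an inverse and the Cauchy–Binet formula, $v$ is a polynomial vector of degree at most $d$. Moreover, $\|v\|^2=|\chi|^2\det(V^*V)>0$ outside the spectrum of $A$.

Fix $0<a<b$ and set
$$R:=e^{b\varepsilon},\qquad\zeta_0:=e^{a\varepsilon+i\omega},\qquad\lambda_0:=e^{-\varepsilon+i\omega},\qquad\alpha:=\bar\zeta_0^{\,-\sigma}.$$
After discarding finitely many $\omega\in\Omega$, the hypothesis applies and $\chi(\zeta_0)\ne0$. Choose $\lambda_j$, $x_j$ and $T$ as in the hypothesis, with $|\lambda_j|<1$.

*An auxiliary polynomial:* We have $|\alpha|<1$ and
$$\|(I-\bar\alpha T)x\|^2-\|(T-\alpha I)x\|^2=(1-|\alpha|^2)(\|x\|^2-\|Tx\|^2)\ge0.$$
Hence $W:=(T-\alpha I)(I-\bar\alpha T)^{-1}$ is a contraction. Define
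$$H(\zeta):=(\zeta^\sigma-\alpha)I-(1-\bar\alpha\zeta^\sigma)W.$$
Then $H(\lambda_j)x_j=0$ and $H(\zeta_0)=(\zeta_0^\sigma-\alpha)I$. For $|\zeta|\ge1$, we have $|1-\bar\alpha\zeta^\sigma|\le|\zeta^\sigma-\alpha|$ and thus $\|H(\zeta)\|\le2|\zeta^\sigma-\alpha|$.

Let the columns of $U$ be an orthonormal basis of $\operatorname{im}V(\zeta_0)$, and put
$$F(\zeta):=\chi(\zeta)\det\big(U^*H(\zeta)V(\zeta)\big).$$
By the Cauchy–Binet formula, $F$ is the product of the row of $p\times p$ minors of $U^*H$ with $v$. That row has norm at most $\|H\|^p$. Therefore $F$ is a polynomial with
$$|F(\zeta)|\le2^p|\zeta^\sigma-\alpha|^p\|v(\zeta)\|\ \text{ for }|\zeta|=R,\qquad|F(\zeta_0)|=|\zeta_0^\sigma-\alpha|^p\|v(\zeta_0)\|>0.\tag{8}$$
Since $H(\lambda_j)V(\lambda_j)$ has a nontrivial kernel, $F$ vanishes at $\lambda_1,\dots,\lambda_k$.

*Counting zeros:* The Poisson–Jensen formula and (8) yield
$$\sum_{j=1}^kg(\zeta_0,\lambda_j)\le p\log2+p\,\mathcal E[\log|\zeta^\sigma-\alpha|]+\mathcal E[\log\|v\|].$$
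The right-hand side depends neither on $T$ nor on the $\lambda_j$. By shrinking the neighborhood of $\lambda_0$, we may replace the left-hand side by $k\,g(\zeta_0,\lambda_0)$. Since $\sinh(s)/s$ increases for $s>0$,
$$g(\zeta_0,\lambda_0)=\log\frac{\sinh((1+2b-a)\varepsilon/2)}{\sinh((1+a)\varepsilon/2)}\ge\log\frac{1+2b-a}{1+a}.$$

On $|\zeta|=R$, we have $|\zeta^\sigma-\alpha|=R^\sigma|1-\bar\alpha\zeta^\sigma R^{-2\sigma}|$. The logarithm of the latter expression is harmonic on the closed disk. Since $(1-e^{-s})/s$ decreases, we obtain
$$\mathcal E[\log|\zeta^\sigma-\alpha|]=\sigma(b-a)\varepsilon+\log\frac{1-e^{-2\sigma b\varepsilon}}{1-e^{-2\sigma a\varepsilon}}\le\sigma(b-a)\varepsilon+\log\frac ba.$$
For almost all $\omega\in\Omega$, it follows that
$$k\log\frac{1+2b-a}{1+a}-p\log\frac{2b}a-p\sigma(b-a)\varepsilon\ \le\ \mathcal E[\log\|v\|].\tag{9}$$

*Averaging over frequencies:* Let $\Lambda(s)$ be the mean of $\log\|v\|$ on $|\zeta|=e^s$. The right-hand side of (9) is nonnegative for every $\omega$. Its mean over $(-\pi,\pi]$ equals $\Lambda(b\varepsilon)-\Lambda(a\varepsilon)$.

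The mean of $\log\|\zeta^dv(1/\zeta)\|$ on $|\zeta|=e^{-s}$ is $\Lambda(s)-ds$. This is nonincreasing in $s$, because $\zeta^dv(1/\zeta)$ is a polynomial vector. Hence
$$\Lambda(b\varepsilon)-\Lambda(a\varepsilon)\le d(b-a)\varepsilon.$$
Integration over $\Omega$ now bounds the left-hand side of (9) by $d(b-a)\varepsilon/\beta$. Dividing by $(b-a)\varepsilon$ and taking the supremum gives (7). ∎

### *3.3 Main Result*

**Theorem 7.** Let the compatible plants have $(k,\varepsilon)$-clusters on a set of measure $2\pi\beta$, where $k>p$. Suppose that a model passes the test with horizon $\sigma$. Let $d\le n_x$ be the dimension of the reachable subspace of $(A,B_w)$. Then
$$\frac d\beta+p\sigma\ge\frac{c(k,p)}\varepsilon\qquad\text{and}\qquad n_x+\sigma n_z\ge\frac{\beta\,c(k,p)}\varepsilon.$$
In particular, the LMI has dimension at least $\beta k/(9\varepsilon)$ if $k\ge2p$.

**Proof.** Choose state coordinates in which $X=I$. By (5), $A_\Delta^\sigma$ is a contraction for each compatible $\Delta$. Every $G_\delta$ with $\delta\in\mathcal S_{\mathcal D}$ is realized by a compatible $\Delta$, and its poles are eigenvalues of $A_\Delta$.

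*Order and horizon:* Let $B$ be a basis matrix of $\operatorname{im}B_w$. By Lemma 4, it has $p_0\le p$ columns. If $A_\Delta x=\lambda x$ and $\lambda$ is not an eigenvalue of $A$, then $x\in\operatorname{im}(\lambda I-A)^{-1}B$. In particular, $x$ belongs to the complexified reachable subspace, which is invariant under $A$ and $A_\Delta$.

For all but finitely many $\omega$, small neighborhoods of $e^{-\varepsilon+i\omega}$ avoid the spectrum of $A$. We can thus apply Lemma 6 in an orthonormal basis of the reachable subspace, with $T$ the restriction of $A_\Delta^\sigma$. This gives
$$\frac d\beta+p_0\sigma\ge\frac{c(k,p_0)}\varepsilon\ge\frac{c(k,p)}\varepsilon,$$
which implies the first claim.

*Dimension:* If $n_z\ge p$, multiply the first claim by $\beta\le1$. If $n_z<p$, repeat the argument for $A_\Delta^\top$, with $(A^\top,C_z^\top)$ in place of $(A,B_w)$. Since $\operatorname{rank}C_z\le n_z$, this yields $n_x/\beta+n_z\sigma\ge c(k,p)/\varepsilon$. Again multiply by $\beta$. ∎

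The proof uses only Lemma 4 and (5), so no improvement of the multipliers can circumvent the bound. If the model order stays bounded as $\varepsilon\to0$, then $\sigma$, and with it $h$, must grow like $1/\varepsilon$.

**Remark 8.** The bound also applies to the noisy performance test in Theorem 15 of Holicki and Scherer (2022). Regard the noise as an additional input, and call a parameter compatible if it explains the data for some admissible noise sequence. The hypotheses of that test include Assumption 2, and its multipliers satisfy (2). Deleting the performance rows and columns of its LMI and dropping a negative semidefinite term gives (3).

### *3.4 Quadratic Forms in Consecutive Outputs*

Lemma 6 does not require $T$ to be a power of a state matrix. It therefore also covers Lyapunov functions of the kind used by van Waarde et al. (2022), even if they need only be nonincreasing over $\sigma$ steps.

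**Corollary 9.** Assume clusters as in Theorem 7, and write $Y_t:=\mathrm{col}(y(t),\dots,y(t+N-1))$. Suppose that $\Psi\succ0$ satisfies $|Y_\sigma|_\Psi\le|Y_0|_\Psi$ for all free responses of all compatible plants. Then
$$\frac N\beta+\sigma\ge\frac{c(k,p)}{p\,\varepsilon}.$$

**Proof.** For each compatible plant, $Y_0\mapsto Y_\sigma$ is a well-defined linear contraction on a subspace, with respect to $|\cdot|_\Psi$. Extend it by zero on the $\Psi$-orthogonal complement and complexify it to obtain $T$.

Each pole $\lambda\ne0$ yields a complex free response $y(t)=\lambda^ty_0$ with $y_0\neq0$. Its window satisfies $TY_0=\lambda^\sigma Y_0$ and $Y_0\in\operatorname{im}(\lambda I-A)^{-1}B$. Here $A$ is the upward block shift of size $pN$ and $B=\mathrm{col}(0,\dots,0,I_p)$. Apply Lemma 6 in coordinates with $\Psi=I$. ∎

## 4. A MATCHING CONSTRUCTION

### *4.1 Predictors with Small Coefficients*

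For $p=1$, an autoregressive model satisfies Assumption 2 automatically. We obtain a common Lyapunov function by making its lag long and its coefficients small. For a real monic polynomial $q$ of degree $n\le N$, let $\theta(q)\in\mathbb R^{1\times N}$ be the vector of least norm such that
$$q(\zeta)\ \text{ divides }\ \zeta^N-\sum_{j=1}^N\theta_j\zeta^{N-j}.\tag{10}$$
This is a system of $n$ linear equations. It has full row rank, since $1,\dots,\zeta^{n-1}$ are independent modulo $q$. Its coefficients depend continuously on $q$, and hence so does $\theta(q)$.

Minimum-norm predictors are classical (Kumaresan, 1983). Hardt et al. (2018) also multiply a characteristic polynomial by a factor that brings it close to a monomial, with a degree bound involving the separation of the roots. We need an estimate that is uniform over clusters.

**Lemma 10.** Let $q$ have the roots $\lambda_1,\dots,\lambda_n$, and let $R>1$ satisfy $R|\lambda_j|<1$ for all $j$. Put
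$$\varphi(\zeta):=\prod_{j=1}^n\frac{\zeta-\lambda_j}{1-\bar\lambda_j\zeta},\qquad\mu:=\max_{|\zeta|=R}|\varphi(\zeta)|.$$
Then $\|\theta(q)\|^2\le1/(8N)$ holds whenever $N\ge n$ and
$$R^{2N}\ge8n\mu^2.\tag{11}$$

**Proof.** Write $\varphi=\sum_{j\ge0}\varphi_j\zeta^j$, where the coefficients are real. Let $(\eta_t)_{t\ge0}$ be a nonzero real solution of the recursion with characteristic polynomial $q$. It is square summable.

Since $|\varphi|=1$ on the unit circle, the coefficient sequences of $\zeta^l\varphi$, $l\ge0$, are orthonormal in $\ell_2$. They are orthogonal to $\eta$, because $\varphi$ is the product of $q$ and a power series with summable coefficients. Bessel's inequality for the $t$-th unit sequence gives $\eta_t^2/\|\eta\|^2+\sum_{j\le t}\varphi_j^2\le1$, that is,
$$\eta_t^2\le\|\eta\|^2\sum_{j>t}\varphi_j^2.$$

The function $\varphi$ maps $|\zeta|<R$ into the disk of radius $\mu$ and takes each value at most $n$ times. By the area formula,
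$$\sum_jj\varphi_j^2R^{2j}=\frac1\pi\int_{|\zeta|<R}|\varphi'|^2\le n\mu^2.$$
Together with (11), these estimates imply
$$8N\eta_N^2+\sum_{t\ge N}\eta_t^2\le\|\eta\|^2\sum_{j>N}(7N+j)\varphi_j^2\le8n\mu^2R^{-2N}\|\eta\|^2\le\|\eta\|^2.$$
Hence $8N\eta_N^2\le\sum_{t<N}\eta_t^2$ for every solution.

The linear functional $(\eta_0,\dots,\eta_{N-1})\mapsto\eta_N$ is therefore represented by some $\theta$ with $\|\theta\|^2\le1/(8N)$. So $\eta_N=\sum_j\theta_j\eta_{N-j}$ for every solution. Since $\eta_0,\dots,\eta_{n-1}$ are arbitrary, the remainder in the division (10) vanishes. ∎

For $|\zeta|=R$, each factor of $\varphi$ satisfies
$$\left|\frac{\zeta-\lambda}{1-\bar\lambda\zeta}\right|^2=1+\frac{(R^2-1)(1-|\lambda|^2)}{|1-\bar\lambda\zeta|^2}\le\left(\frac{R-|\lambda|}{1-R|\lambda|}\right)^2,\tag{12}$$
and the last expression increases with $|\lambda|$.

Suppose that all roots have modulus at most $e^{-\varepsilon}$, where $\varepsilon\le1$. Then $R=e^{\varepsilon/2}$ gives $\mu\le(1+2\cosh(\varepsilon/2))^n\le4^n$. Since $8n\cdot16^n\le128^n\le e^{5n}$, condition (11) holds for $N\ge5n/\varepsilon$.

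### *4.2 Main Result*

**Theorem 11.** Let $p=1$, $0<\varepsilon\le1$ and $N:=\lceil5n/\varepsilon\rceil$. Every plant has a model, independent of the data, with $d=N$ and the following property. It passes the test with $\sigma=1$ for all data such that the roots of $q_\delta$, $\delta\in\mathcal S_{\mathcal D}$, have modulus at most $e^{-\varepsilon}$. The LMI has dimension $2(m+1)N+m$, and the data multiplier is of the form (4).

**Proof.** *Model:* Put $\theta(\delta):=\theta(q_\delta)$. By (10),
$$\Big(\zeta^N-\sum_{j=1}^N\theta_j(\delta)\zeta^{N-j}\Big)G_\delta(\zeta)=\sum_{j=0}^N\psi_j(\delta)\zeta^{N-j}$$
with rows $\psi_j(\delta)\in\mathbb R^{1\times m}$ that are continuous in $\delta$. Thus $G_\delta$ is realized by
$$y(t)=\sum_{j=1}^N\theta_j(\delta)y(t-j)+\sum_{j=0}^N\psi_j(\delta)r(t-j).\tag{13}$$
Let $x:=\mathrm{col}(x_y,x_r)$ collect the last $N$ outputs and the last $N$ inputs, the most recent first. Set
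$$z:=\mathrm{col}(x,r),\qquad y:=w,\qquad\Delta(\delta):=(\theta(\delta),\psi(\delta)),\qquad\psi:=(\psi_1,\dots,\psi_N,\psi_0).$$
With $\mathbf\Delta:=\Delta(\mathcal S)$, this is a model.

Here $A$ shifts the two registers, $B_w$ is the first unit vector, $D_{yw}=1$, and $C_y$, $D_{yr}$, $D_{zw}$ vanish. Hence $d=N$, $n_x=(m+1)N$ and $n_z=n_x+m$. Assumption 2 holds for $h=\sigma=1$, with $M=B_w$ and $J=I$.

*Lyapunov matrix:* Choose $\gamma>0$ such that $2\|\psi(\delta)\|^2/\gamma\le1/(8N)$ on $\mathcal S$. With $L:=\mathrm{diag}(N,N-1,\dots,1)$, define
$$X:=\mathrm{diag}(L,\gamma L\otimes I_m)^{-1},\qquad Q:=2\,\mathrm{diag}(I_N,\gamma^{-1}I_{m(N+1)}),\qquad P_0:=\mathrm{diag}\big(Q,-\tfrac1{2N}\big).$$
For $(x,w)\ne0$, direct computation gives
$$|x|_{X^{-1}}^2+2Nw^2-|Ax+B_ww|^2_{X^{-1}}-|C_zx|^2_{Q^{-1}}=\tfrac12\|x_y\|^2+\tfrac\gamma2\|x_r\|^2+Nw^2>0.$$
Thus the matrix
$$\mathrm{diag}(X,Q)^{-1/2}\begin{pmatrix}A&B_w\\ C_z&0\end{pmatrix}\mathrm{diag}\big(X,\tfrac1{2N}\big)^{1/2}$$
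has norm less than one. The same holds for its transpose, which is exactly (3) with $\hat P=P_0$ and $P_{\mathcal D}=0$.

*Multipliers:* The matrix $P_0$ need not be valid on all of $\mathbf\Delta$, so we correct it with the data. Let $z_t$ be the regressors formed from the data, padded with zeros at negative times. Define the continuous functions
$$f(\delta):=\Delta(\delta)Q\Delta(\delta)^\top-\frac1{2N},\qquad\mathrm{res}(\delta):=\sum_t\big(y_*(t)-\Delta(\delta)z_t\big)^2.$$
By induction on $t$ in (13), $\mathrm{res}$ vanishes precisely on $\mathcal S_{\mathcal D}$. On this set, Lemma 10 gives
$$f\le\frac1{4N}+\frac1{8N}-\frac1{2N}<0.$$
Hence $\mathrm{res}$ is positive on the compact set $\{f\ge0\}$. Consequently, $f\le\kappa\,\mathrm{res}$ on $\mathcal S$ for some $\kappa\ge0$. This says that
$$\hat P:=P_0-\kappa\sum_t\begin{pmatrix}z_t\\ y_*(t)\end{pmatrix}(\bullet)^\top$$
is valid on all of $\mathbf\Delta$.

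Take $P_{\mathcal D}$ from (4) with $\kappa_t=\kappa$. It contributes $\kappa\sum_t(z_t^\top u-y_*(t)B_w^\top\xi)^2$ to (3), which cancels the contribution of $\hat P-P_0$. Hence (3) holds. ∎

**Remark 12.** Theorem 11 bounds the dimension of the LMI and asserts that a suitable prior multiplier exists. It does not bound the effort of finding that multiplier. If the bound on the roots holds on all of $\mathcal S$, then $\kappa=0$ works and the multiplier is a weighted norm bound.

## 5. EXAMPLE

Consider a first-order system in parallel with $k\ge2$ resonators. With $\rho:=e^{-\varepsilon}$ and $j=1,\dots,k$, it is given by
$$\begin{aligned}x_0(t+1)&=\delta_0x_0(t)+r_1(t),\\ x_j(t+1)&=\rho\begin{pmatrix}\cos\omega_j&-\sin\omega_j\\ \sin\omega_j&\cos\omega_j\end{pmatrix}x_j(t)+\begin{pmatrix}1\\0\end{pmatrix}r_2(t),\\ y(t)&=x_0(t)+\sum_{j=1}^k\begin{pmatrix}1&0\end{pmatrix}x_j(t).\end{aligned}\tag{14}$$
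The order is $n=2k+1$. The prior knowledge is $|\delta_0|\le2$ and $\omega_j\in[\omega_0,\pi-\omega_0]$, where $0<\omega_0<\pi/2$. It admits unstable plants.

Let the true value be $\delta_0=0$. Take any experiment with at least three samples, $r_1(0)=1$ and $r_2=0$. The compatible set is then $\{\delta_0=0\}$, whether we measure $y$ or the full state. All compatible state matrices have norm $\rho<1$.

*State measurements.* Let $\Delta$ be the block diagonal state matrix of (14). Take $A=0$, $B_w=C_z=I$, $D_{zw}=0$, $D_{zr}=0$ and the output $x(t+1)$. Assumption 2 holds with $h=\sigma=1$. The diagonal multiplier
$$\hat P=\mathrm{diag}\big(\tfrac18,\ \rho^{-1}I_{2k},\ -\tfrac12,\ -\rho I_{2k}\big)$$
is valid. Choose $X=I$, and use only the sample $t=1$ in (4), with $\kappa_1=1$. Partition $\xi=(\xi_0,\xi')$ and $u=(u_0,u')$ like the state. The left-hand side of (3) becomes
$$\tfrac12\xi_0^2+\tfrac18u_0^2+(1-\rho)\|\xi'\|^2+(\rho^{-1}-1)\|u'\|^2.$$
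So the test is passed with dimension $2n$ for every $\varepsilon>0$.

*Output measurements.* Distinct frequencies $\omega_j$ give distinct poles $\rho e^{\pm i\omega_j}$ of the transfer matrix. The compatible plants therefore have $(k,\varepsilon)$-clusters with $\beta=1-2\omega_0/\pi$.

For $\omega_0=\pi/4$, Theorem 7 shows that every model needs dimension at least $k/(18\varepsilon)$. For $k=2$, the dimension thus rises from ten to at least $1/(9\varepsilon)$, although the compatible set is unchanged. For general $k$, the growth like $1/\varepsilon$ persists after adding up to $k-2$ arbitrary sensors.

This example settles the worst case. Let $D(n,m,\varepsilon)$ be the least number with the following property: every single-output plant of order $n$ with $m$ inputs has a model that passes the test within this dimension whenever the data confine the spectral radius to $e^{-\varepsilon}$.

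**Corollary 13.** For $n\ge5$, $m\ge1$ and $0<\varepsilon\le1$,
$$\frac{n}{54\,\varepsilon}\ \le\ D(n,m,\varepsilon)\ \le\ 2(m+1)\left\lceil\frac{5n}\varepsilon\right\rceil+m.$$

**Proof.** The upper bound is Theorem 11. For the lower bound, use (14) with $\omega_0=\pi/4$ and $k=\lfloor(n-1)/2\rfloor\ge n/3$. If $m=1$, delete $x_0$ and $r_1$ and use the zero trajectory as data. Add unused inputs and decoupled states with pole zero as needed. ∎

The example also shows that the constant in the first inequality of Theorem 7 cannot be improved by any fixed factor.

**Corollary 14.** For each $\nu>1$, there are $k$ and $\omega_0$ such that, for all sufficiently small $\varepsilon$, some model of (14) passes the test with $\sigma=1$ and
$$\frac d\beta+\sigma\le\nu\,\frac{c(k,1)}\varepsilon.$$

**Proof.** The proof of Theorem 11 works for any $N\ge n$ such that Lemma 10 applies to all compatible $q_\delta$. Take $R=e^{s\varepsilon}$ with $0<s<1$, and let $\varepsilon\to0$. The following estimates are uniform over the compatible set.

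By (12), each factor of $\varphi$ has modulus at most $(1+s)/(1-s)+o(1)$ on $|\zeta|=R$. The factor for the root $0$ has modulus $1+o(1)$. If $\zeta$ lies in the closed upper half-plane, then $|1-\bar\lambda\zeta|\ge\sin\omega_0$ for the $k$ roots in the lower half-plane. By (12), these factors also have modulus $1+o(1)$. The same holds with the half-planes exchanged. Hence
$$\mu\le\Big(\frac{1+s}{1-s}\Big)^k+o(1).$$
We can therefore satisfy (11) with $d=N$ and
$$\limsup_{\varepsilon\to0}\ \varepsilon N\le\frac ks\log\frac{1+s}{1-s}+\frac{\log(8n)}{2s}.$$
For small $s$ and then large $k$, the ratio of the right-hand side to $2k$ is arbitrarily close to one. The claim follows from $c(k,1)/k\to2$ and from $\beta\to1$ as $\omega_0\to0$. ∎

**Remark 15.** With noise, the resonators need not be unexcited. Fix any finite input sequence, and assume additive measurement noise bounded by $\bar\eta>0$. Suppose that the actual noise is at most $\bar\eta/2$ and that the true frequencies coincide at an interior point of the band.

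The impulse responses $\rho^{t-1}\cos((t-1)\omega_j)$ are Lipschitz in $\omega_j$ on the finite horizon, uniformly in $\varepsilon$. All frequencies in an interval independent of $\varepsilon$ thus remain compatible. By Remark 8, the dimension again grows at least like $1/\varepsilon$, now with a constant that depends on the experiment.

## 6. CONCLUSIONS

For single-output plants and noise-free data from rest, the kernel inclusion does not limit which compact plant families can be certified, provided that all valid multipliers are available. It does determine the size of the certificate. For a fixed number of inputs, $n\ge5$ and $\varepsilon\le1$, the worst-case dimension is $\Theta(n/\varepsilon)$. For any number of outputs, the growth like $1/\varepsilon$ is unavoidable once more poles can cluster across a band than there are sensors.

Avoiding this cost requires a different test. Our lower bound does not cover parameter-dependent Lyapunov matrices or dynamic multipliers. Nor does it cover the modified LMI in Section 2.5 of Holicki and Scherer (2022), which imposes the inclusion on only part of the state. Clusters of at most $p$ poles, and a multi-output version of Theorem 11, remain open.
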